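\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\step}[1]{\medskip\noindent{\it #1:}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\begin{document}

\noindent{\Large Intersection Local Times and Minimax Tests of Additivity for Continuous Time Processes}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We determine how accurately the additivity of a regression function can be tested from one trajectory of length $T$. The process is stationary and polynomially $\beta$-mixing, the response is bounded, the design density is bounded above and below on a cube, and the joint densities at distant times are bounded. For a known law of the covariates, the rate $T^{-1/2}$ is attainable against all bounded measurable alternatives if and only if the Castellana--Leadbetter kernel is square integrable. Equivalently, the approximate intersection local times of two independent paths are bounded in $L^2$. For alternatives with $k\ge1$ derivatives, the same quantities give a rate that is attained without knowing the design density. This rate is minimax for every time-reversible Gaussian design when $k\geq d$. For Langevin diffusions with a regular, uniformly convex potential it is minimax for all $k\ge1$: it equals $T^{-1/2}$ if $d\le3$, $T^{-1/2}(\log T)^{1/4}$ if $d=4$, and $T^{-2k/(4k+d-4)}$ if $d\ge5$.

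\section{Introduction}

Let $\Z_t=(\X_t,Y_t)$, $t\in\R$, be a strictly stationary measurable process with values in $\R^d\times[-1,1]$, $d\ge2$, observed for $0\le t\le T$. A bounded transformation $\psi(Y_t)$ of the response is covered by rescaling and renaming it. Put $\cC=[0,1]^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\cC)$. The regression function $m(\x)=E(Y_0\mid\X_0=\x)$ follows the additive model of Stone \cite{Stone} if
\begin{equation}\label{add}
m(\x)=\mu+\sum_{l=1}^d m_l(x_l),\qquad \x\in\cC .
\end{equation}
The orthogonal projection onto such functions is marginal integration (see Linton and Nielsen \cite{LN}) with uniform weights,
\[
\Pi m(\x)=\sum_{l=1}^d\int m(\x)\,d\x_{-l}-(d-1)\int m(\x)\,d\x ,
\]
where $\x_{-l}$ is $\x$ without its $l$-th coordinate. We measure the departure from (\ref{add}) by
\[
\Delta(m)=\|m-\Pi m\| .
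\]

Assuming (\ref{add}), Debbarh and Maillot \cite{DM1,DM2} estimate $k$ times differentiable components at the univariate rate $T^{-k/(2k+1)}$ and obtain their asymptotic normality. One motivation given in \cite{DM1} is that the other way around the curse of dimensionality, the superoptimal rate $T^{-1/2}$ of Castellana and Leadbetter \cite{CL} and Bosq \cite{Bosq}, needs very strong conditions. Essentially, the measure
\begin{equation}\label{G}
G(A)=\int_0^1\!\!\int_0^1P\big((\X_s,\X_t)\in A\big)\,ds\,dt
\end{equation}
is required to have a bounded density $g$, which we call the Castellana--Leadbetter kernel. This fails for elliptic diffusions as soon as $d\ge2$. Their invariant density is estimated as if the dimension were $d-2$, with a logarithmic factor when $d=2$ (see Dalalyan and Rei\ss\ \cite{DR} and Strauch \cite{Strauch}).

However, (\ref{add}) is itself a statement about a function of $d$ variables, and one must ask whether the curse returns when it is checked. In discrete time, tests of additivity were proposed by Gozalo and Linton \cite{GL}, Sperlich {\it et al.} \cite{STY} and, under mixing, Camlong-Viot \cite{CV}. Abramovich {\it et al.} \cite{ADS} showed that in white noise of level $n^{-1/2}$ the smallest detectable departure has Ingster's order $n^{-2k/(4k+d)}$. We know of no corresponding minimax result for continuous time processes.

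The answer depends on how two independent paths meet. For $N$ a power of $2$, divide $\cC$ into $N^d$ cubic cells $Q$. Let $\X'$ be an independent copy of $\X$ and set
\begin{equation}\label{Lambda}
J_N=N^d\sum_Q\int_0^1\!\!\int_0^1\one_Q(\X_s)\one_Q(\X'_t)\,ds\,dt,\qquad
\Lambda_N^2=EJ_N^2=N^{2d}\sum_{Q,Q'}G(Q\times Q')^2 .
\end{equation}
Thus $J_N$ is an approximate intersection local time. Under the hypotheses of Section 2 we prove the following.

\begin{itemize}
\item For a known law of $\X$, additivity can be tested at the rate $T^{-1/2}$ without any smoothness if and only if $\Lambda_N$ is bounded, that is, $g\in L^2(\cC^2)$ (Theorem \ref{t1}). The number $\Delta(m)$ can then be estimated at this rate, and we give the limit laws (Theorem \ref{t2}).
\item With $k\ge1$ derivatives, the squared rate $\inf_N(N^{-2k}+\Lambda_N/T)$ is attained for an unknown, merely measurable design density. For $k\ge d$ and regular transitions, the same expression computed on an inner cube is a lower bound (Theorem \ref{t3}). The two bounds match for all time-reversible Gaussian designs (Corollary \ref{c1}).
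\item For covariates that move by about $u^H$ in time $u$, in the sense of a two-sided density bound, we find the minimax rate for every $k\ge1$ (Theorem \ref{t4}). The dimension $d$ is replaced by $(d-2/H)_+$. If $dH=2$ and the transitions are regular, there is an exact extra factor $(\log T)^{1/4}$.
\end{itemize}

For diffusions, continuous observation therefore removes four dimensions in testing, against two in density estimation. As in \cite{DM2}, the errors $Y_t-m(\X_t)$ may depend on the covariate path, and our lower bounds use this freedom.

Several ideas are borrowed. Removing the diagonal from a quadratic statistic is classical (Bickel and Ritov \cite{BR}), and the random sign method is Ingster's \cite{IS}. The $\ell^2$ norm of the variances governs detection in Gaussian sequence models (Laurent {\it et al.} \cite{LLM}). Piecewise polynomial specification tests appear in Guerre and Lavergne \cite{GuL}, and the use of two independent pilot fits in Newey and Robins \cite{NR}. For intersection local times and their link with Green functions, see Dynkin \cite{Dy} and Geman {\it et al.} \cite{GHR}.

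\section{Hypotheses and Notations}

For a stationary process, let $\beta(u)$ be the total variation distance between the joint law of its restrictions to $(-\infty,0]$ and $[u,\infty)$ and the product of their laws. We fix a law of $\X$ and assume throughout that

\medskip
\noindent(F.1) $\X_0$ has on $\cC$ a density $f$ which is bounded and bounded away from zero,

\smallskip
\noindent(D.1) for $|u|\ge1/2$, $(\X_0,\X_u)$ has on $\cC^2$ a density $f_u$, bounded uniformly in $u$,

\smallskip
\noindent(A.1) $\beta_{\X}(u)=\mathcal O(u^{-b})$ for some $b>2$.

\medskip
\noindent The value $1/2$ only fixes the unit of time. Nothing is assumed about small lags.

Fix $B$ so large that $Bu^{-b}\ge1$ for $0<u\le8$ and $Bu^{-b}\ge\beta_{\X}(u-2)$ for $u\ge8$. Let $\cP_0$ be the class of all processes $\Z$ as in Section 1 which have the given covariate law and satisfy $\beta_{\Z}(u)\le Bu^{-b}$. For an integer $k\ge1$, let $\cP_k\subset\cP_0$ be defined by the further condition
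\[
\|m\|_k^2:=\sum_{|\alpha|\le k}\|\partial^\alpha m\|^2\le1 .
\]
The {\it minimax separation rate} $\rho_T(k)$ is the infimum of the $\rho>0$ for which some test based on $(\Z_t)_{0\le t\le T}$ has the following property. For every process in $\cP_k$, it rejects with probability at most $0.05$ if $\Delta(m)=0$, and at least $0.95$ if $\Delta(m)\ge\rho$.

The resolution $N$ is always a power of $2$. By (\ref{Lambda}), $\Lambda_N$ is the $L^2(\cC^2)$ norm of the histogram of $G$. These histograms form a martingale. Hence $\Lambda_N$ increases to a limit $\Lambda_\infty$, which is finite if and only if $G$ has a density $g\in L^2(\cC^2)$. For a union of cells $\cD$, define $\Lambda_N(\cD)$ by restricting the sums in (\ref{Lambda}) to cells in $\cD$. By Minkowski's inequality, $\Lambda_N(\cD)$ is subadditive in $\cD$. By Jensen's inequality, $\Lambda_N(\cD)\ge(\inf f)^2\,{\rm vol}(\cD)$. For $k\ge1$ and a fixed $\cD$ put
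\[
r_T(k,\cD)^2=\inf_N\Big\{N^{-2k}+\frac{\Lambda_N(\cD)}{T}\Big\},
\]
the infimum being over those $N$ for which $\cD$ is a union of cells.

Let $V_N$ be the space of functions that are, on each cell, polynomials of degree less than $\max(k,1)$ in each variable. The orthogonal projection $P_N$ onto $V_N$ commutes with $\Pi$. Its kernel $K_N(\x,\y)$ is bounded by $CN^d$ and vanishes unless $\x$ and $\y$ lie in the same cell. For $k\ge1$ the Bramble--Hilbert lemma gives $\|m-P_Nm\|\le CN^{-k}\|m\|_k$. For a bounded measurable function $r$ and $\tau\ge1$, set
\[
\nu_N(r)=\frac1\tau\int_0^\tau r(\Z_t)K_N(\X_t,\cdot)\,dt\in V_N .
\]
Its mean is $P_N(f\bar r)$, where $\bar r(\x)=E(r(\Z_0)\mid\X_0=\x)$. The same notation is used on other time intervals of length $\tau$.

We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The positive constants $c,C$ may change from line to line. They never depend on $T$, on $N$ or on the process in $\cP_k$. The symbol $\asymp$ denotes two-sided bounds with such constants, for $T$ or $N$ large.

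\section{Results}

We begin with two lemmas for the upper bounds. Our statistics use a fixed number of time intervals separated by gaps proportional to $T$. The joint law of the corresponding pieces of $\Z$ is within $CT^{-b}$ of the product law in total variation. We may and do treat these pieces as independent.

\begin{lemma}\label{l1}
If $|r|\le1$, the covariance operator $\Sigma$ of $\nu_N(r)$ satisfies $\|\Sigma\|_{\HS}\le C\Lambda_N/\tau$. Consequently, the projection of $\nu_N(r)-E\nu_N(r)$ on a fixed subspace of dimension $n$ has mean squared norm at most $C\sqrt n\,\Lambda_N/\tau$.
\end{lemma}
\pf Define signed measures on $\cC^2$ by
\[
\gamma_u(A)=E\big[r(\Z_0)r(\Z_u)\one_A(\X_0,\X_u)\big]-\int_Af\bar r\otimes f\bar r,\qquad
\kappa_\tau=\int_{-\tau}^\tau\Big(1-\frac{|u|}\tau\Big)\gamma_u\,du .
\]
The kernel of $\tau\Sigma$ is $(P_N\otimes P_N)\kappa_\tau$. For $|u|\ge1/2$, the measure $\gamma_u$ has a density bounded by $C$, whose $L^1$ norm is at most $2\beta_{\Z}(|u|)$. Its $L^2$ norm is therefore at most $C|u|^{-b/2}$, which is integrable.

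The part of $\kappa_\tau$ coming from $|u|<1/2$ is dominated by $2G$ plus a multiple of Lebesgue measure. Its projection is bounded on $Q\times Q'$ by $CN^{2d}G(Q\times Q')+C$, so it has $L^2$ norm at most $C(\Lambda_N+1)$. Since $\Lambda_N\ge c$, the first assertion follows. The second follows because an $n\times n$ matrix has trace at most $\sqrt n$ times its Hilbert--Schmidt norm. \fin

\begin{lemma}\label{l2}
Let $z\in V_N$ be fixed. Let $W,W'$ be independent, identically distributed elements of $V_N$ with $\|E\,W\otimes W\|_{\HS}\le\epsilon^2$. Then, with probability at least $0.999$,
\[
\big|\langle z+W,z+W'\rangle_+^{1/2}-\|z\|\big|\le C\epsilon .
\]
\end{lemma}
\pf We have $E\langle W,W'\rangle^2=\|E\,W\otimes W\|_{\HS}^2\le\epsilon^4$ and $E\langle W,z\rangle^2\le\epsilon^2\|z\|^2$. By Markov's inequality, with the stated probability,
\[
\big|\langle z+W,z+W'\rangle-\|z\|^2\big|\le C(\epsilon^2+\epsilon\|z\|).
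\]
If $\|z\|\le\epsilon$, both terms in the conclusion are at most $C\epsilon$. Otherwise, divide by $\|z\|$. \fin

The lower bounds rest on three observations.

(a) If $m$ vanishes outside a cube of side $1/4$, the Cauchy--Schwarz inequality gives
\[
\|\Pi m\|^2\le\sum_l\Big\|\int m\,d\x_{-l}\Big\|^2\le d\,4^{1-d}\|m\|^2\le\tfrac12\|m\|^2 .
\]
Hence $\Delta(m)^2\ge\|m\|^2/2$.

(b) Take a Poisson process of rate $1$, independent of $\X$, whose points carry independent random marks. Keep the points $t_i$ having no other point within distance $3$. They have intensity $p=e^{-6}$. We call $I_i=[t_i,t_i+1]$ the {\it blocks}. In our constructions $Y_t=0$ outside the blocks, and for $t\in I_i$ the value $Y_t\in[-1,1]$ is a fixed function of $(\X_{t+u})_{|u|\le1}$, of $t-t_i$ and of the mark of $t_i$. Such a process is stationary and has $\beta_{\Z}(u)\le\beta_{\X}(u-2)$ for $u\ge8$. It thus belongs to $\cP_0$.

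(c) Let $\theta=(\theta_j)$ be independent uniform signs, indexing processes with regression functions $m_\theta$. Suppose that, with probability at least $1/8$, the process belongs to $\cP_k$ and $\Delta(m_\theta)\ge\rho$. Suppose also that the mixture law of the data is within $0.05$, in total variation, of a mixture of laws in $\cP_0$ with $m=0$. Then $\rho_T(k)\ge\rho$, because $0.95/8>0.1$. To bound the distance we may reveal $\X$, the blocks and further variables. It then suffices that the $\chi^2$ divergence, given $\X$ and the blocks, be at most $e^U-1$ on $\{U\le1/4\}$, for some $U\ge0$ whose mean is below a small numerical constant.

For bounded $\phi$ write
\[
\mathcal T_u\phi(\x)=E\big(\phi(\X_u)\mid\X_0=\x\big),\qquad
\cG\phi=\int_{-1}^1(1-|u|)\,\mathcal T_u\phi\,du .
\]
The operator $\cG$ preserves positivity, $\cG1=1$, and $E[\phi_1(\X_0)\cG\phi_2(\X_0)]=\int\phi_1\otimes\phi_2\,dG$.

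\begin{lemma}\label{l3}
Let $\cD$ be a union of cells $Q_j$ at resolution $N$. Let $s:\R^d\to[0,1]$ equal $1$ on $\cD$ and vanish outside a cube of side $1/4$ contained in $\cC$. Let $\varphi_j\ge N^{d/2}\one_{Q_j}$ satisfy $\sum_j\varphi_j\le C_0N^{d/2}$ on $\R^d$. Set
\[
\Gamma_{jl}=\int\varphi_j\otimes\varphi_l\,dG,\qquad D^2=\sum_j\|s\,\cG\varphi_j\|^2 .
\]
Then $D\ge c\Lambda_N(\cD)$. Moreover, there is $c_1>0$, depending only on $C_0$ and the law of $\X$, such that $\rho_T(k)\ge c\sigma D$ for all $T\ge1$ and $\sigma>0$ satisfying
\begin{equation}\label{cond}
\sigma^2\big(T\|\Gamma\|_{\HS}+\sqrt T N^d\big)\le c_1
\quad\mbox{and, if $k\ge1$,}\quad
\sigma^2\sum_j\|s\,\cG\varphi_j\|_k^2\le\frac1{16}.
\end{equation}
\end{lemma}
\pf The inner product of $fs\,\cG\varphi_j$ with $N^{d/2}\one_{Q_l}$ is at least $N^dG(Q_j\times Q_l)$. Bessel's inequality and (F.1) give $D\ge c\Lambda_N(\cD)$.

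Let $L_i$ be the vector with entries $\int_{I_i}\varphi_j(\X_t)dt$. Its $\ell^1$ norm is at most $C_0N^{d/2}$, so $|\sigma\theta^\top L_i|\le1$ if $c_1$ is small. Use the marks to draw signs $R_i$ that are independent given $\X$ and the blocks, with means $\sigma\theta^\top L_i$. Set $Y_t=s(\X_t)R_i$ for $t\in I_i$. Averaging over the position of the block that contains $0$, we find
\[
m_\theta=p\,\sigma\sum_j\theta_j\,s\,\cG\varphi_j .
\]
Thus $E\|m_\theta\|^2=p^2\sigma^2D^2$ and $E\|m_\theta\|^4\le3(E\|m_\theta\|^2)^2$. By the Paley--Zygmund inequality, $\|m_\theta\|\ge p\sigma D/2$ with probability at least $3/16$. If $k\ge1$, then $\|m_\theta\|_k>1$ with probability at most $1/16$, by (\ref{cond}). In view of (a), the first requirement of (c) holds with $\rho=c\sigma D$.

We compare the mixture with the case $\sigma=0$, revealing the $R_i$ with $t_i\in[-1,T]$. Let $\widehat\Gamma=\sum_iL_iL_i^\top$, summed over these blocks, and let $\theta'$ be an independent copy of $\theta$. The conditional divergence satisfies
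\begin{eqnarray*}
1+\chi^2&=&E_{\theta,\theta'}\prod_i\big(1+\sigma^2\,\theta^\top L_i\,L_i^\top\theta'\big)
\ \le\ E_{\theta,\theta'}\exp\big(\sigma^2\theta^\top\widehat\Gamma\theta'\big)\\
&\le&\det\big(I-\sigma^4\widehat\Gamma^2\big)^{-1/2}\ \le\ e^U
\end{eqnarray*}
when $U:=\sigma^4\|\widehat\Gamma\|_{\HS}^2\le1/4$. For the second inequality we replaced $\theta$ and then $\theta'$ by standard normal vectors, using $\cosh x\le e^{x^2/2}$.

Now $E\widehat\Gamma=p(T+1)\Gamma$. Group the terms of $\widehat\Gamma$ according to the unit interval containing $t_i$. This gives a sequence of matrices with norms at most $CN^d$ and summable $\beta$-mixing coefficients. The mean inner product of two centred terms is at most $CN^{2d}$ times their mixing coefficient, so $E\|\widehat\Gamma-E\widehat\Gamma\|_{\HS}^2\le CTN^{2d}$. Hence $EU\le Cc_1^2$, and (c) applies. \fin

\begin{theorem}\label{t1}
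Under (F.1), (D.1) and (A.1), we have $\rho_T(0)\asymp T^{-1/2}$ if $G$ has a density in $L^2(\cC^2)$, and $\sqrt T\rho_T(0)\to\infty$ otherwise.

In the first case there is a statistic $\widehat S_T$, depending on the law of $\X$, such that for $T$ large and every process in $\cP_0$,
\begin{equation}\label{est}
P\Big(\big|(\widehat S_T)_+^{1/2}-\Delta(m)\big|\le C\sqrt{\Lambda_\infty/T}\Big)\ge0.99 .
\end{equation}
If the paths of $\X$ are almost surely continuous and have no double points, then
\begin{equation}\label{imposs}
\inf_T\rho_T(0)>0 .
\end{equation}
\end{theorem}
\pf Thresholding $\widehat S_T$ turns (\ref{est}) into a test. It is therefore enough to prove (\ref{est}), (\ref{imposs}) and
\begin{equation}\label{nec}
\liminf_{T\to\infty}T\rho_T(0)^2\ge c\Lambda_N\qquad\mbox{for every }N\ge4 .
\end{equation}

\step{Proof of (\ref{est})} Take $\tau=T/3$, piecewise constant $V_N$, and $r(\x,y)=y\one_{\cC}(\x)/f(\x)$. Then $\nu_N(r)$ is a histogram version of the regression estimator of \cite{DM2} with known $f$. Let $Z_N$ and $Z_N'$ be the values of $(I-\Pi)\nu_N(r)$ on the first and last thirds of $[0,T]$, and put
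\[
S_N=\langle Z_N,Z_N'\rangle .
\]
Both vectors have mean $P_N(m-\Pi m)$. By Lemmas \ref{l1} and \ref{l2}, with probability at least $0.999$,
\begin{equation}\label{estN}
\big|(S_N)_+^{1/2}-\|P_N(m-\Pi m)\|\big|\le C\sqrt{\Lambda_\infty/T}.
\end{equation}

We must let $N\to\infty$ in a way that does not depend on the unknown process. Denote the last third, shifted to $[0,\tau]$, by $(\X',Y')$. Let $H_N$ be the kernel of $(I-\Pi)P_N$, which satisfies $\int|H_N(\x,\y)|d\y\le2d$. For processes $y,y'$ bounded by $1$ and determined by the first and the last third respectively, set
\[
S_N(y,y')=\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau y_s\,y'_t\,\frac{H_N(\X_s,\X'_t)}{f(\X_s)f(\X'_t)}\,ds\,dt ,
\]
the integrand being zero unless both points lie in $\cC$. Thus $S_N=S_N(Y,Y')$. The signed measure
\[
A\mapsto E\int_0^\tau\!\!\int_0^\tau\frac{y_sy_t\,\one_A(\X_s,\X_t)}{f(\X_s)f(\X_t)}\,ds\,dt
\]
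on $\cC^2$ has a density bounded by $C\tau^2(g+1)$. It defines a Hilbert--Schmidt operator $M_y$. For $N'>N$ and $R=(I-\Pi)(P_{N'}-P_N)$, independence gives
\[
E\big(S_{N'}(y,y')-S_N(y,y')\big)^2=\tau^{-4}\,{\rm tr}(RM_yRM_{y'})\le\tau^{-4}\|(I-P_N)M_y\|_{\HS}\|M_{y'}\|_{\HS}.
\]
So $S_N(y,y')$ converges in $L^2$. In particular $S_N$ has a limit $S$, and (\ref{estN}) holds for $S$ with $\Delta(m)$ in place of the norm.

By a diagonal argument, there is a sequence $N_j$, depending only on $T$ and the law of $\X$, along which $S_N(y,y')$ converges almost surely whenever $y$ and $y'$ are indicators of dyadic subintervals of $[0,\tau]$. Average $Y$ over the successive dyadic partitions of $[0,\tau]$, and let $\widetilde Y$ be the first of the resulting step functions with $\tau^{-1}\int_0^\tau|Y_s-\widetilde Y_s|ds\le T^{-2}$. Define $\widetilde Y'$ likewise, and put
\[
\widehat S_T=\lim_jS_{N_j}(\widetilde Y,\widetilde Y'),
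\]
with the value $0$ if the limit does not exist. By bilinearity it exists almost surely under the product law. Integrating $|H_N|$ over the independent third gives $E|S_N(\widetilde Y,\widetilde Y')-S_N|\le CT^{-2}$ for every $N$. By Fatou's lemma,
\begin{equation}\label{close}
E|\widehat S_T-S|\le CT^{-2},
\end{equation}
and (\ref{est}) follows.

\step{Proof of (\ref{nec})} By subadditivity, some dyadic cube $\cD$ of side $1/4$ has $\Lambda_N(\cD)\ge4^{-d}\Lambda_N$. Apply Lemma \ref{l3} with $k=0$, $s=\one_{\cD}$ and $\varphi_j=N^{d/2}\one_{Q_j}$, so that $\|\Gamma\|_{\HS}=\Lambda_N(\cD)$. For fixed $N$ and large $T$, the choice $\sigma^2=c_1/(2T\Lambda_N(\cD))$ satisfies (\ref{cond}). It gives $\rho_T(0)^2\ge c\Lambda_N/T$.

\step{Proof of (\ref{imposs})} Let $h_\theta=\sum_j\theta_j\one_{Q_j}$, summed over the cells of a dyadic cube of side $1/4$. Set $Y_t=R_ih_\theta(\X_t)$ on $I_i$. If the $R_i$ are independent uniform signs, then $m=0$. If all $R_i$ equal $1$, then $m=ph_\theta$, and $\Delta(m)\ge c$ by (a).

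Condition on $\X$ and the blocks. If no cell is visited by two of the blocks meeting $[0,T]$, the two mixtures over $\theta$ give the same law to the data. The images of these finitely many blocks are disjoint compact sets. So this event has probability tending to $1$ as $N\to\infty$ with $T$ fixed, and (c) applies. \fin

Suppose that $\Lambda_\infty<\infty$ and take $r(\x,y)=y\one_{\cC}(\x)/f(\x)$. The bounds in the proof of Lemma \ref{l1} and dominated convergence show that $\kappa_\tau$ has a density which converges in $L^2(\cC^2)$ as $\tau\to\infty$. Regard it as an operator. Then $\cK_\tau=(I-\Pi)\kappa_\tau(I-\Pi)$ converges in Hilbert--Schmidt norm to a nonnegative operator $\cK$, whose eigenvalues we denote by $\lambda_j$.

\begin{theorem}\label{t2}
Assume (F.1), (D.1), (A.1) and $\Lambda_\infty<\infty$. Fix a process in $\cP_0$, and put $z=m-\Pi m$ and $\tau=T/3$. Then
\[
\sqrt\tau\,\big(\widehat S_T-\Delta(m)^2\big)\stackrel{\mathcal L}{\longrightarrow}\mathcal N\big(0,2\langle\cK z,z\rangle\big).
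\]
If $m$ is additive, then $\tau\widehat S_T\stackrel{\mathcal L}{\longrightarrow}\sum_j\lambda_j\xi_j\xi_j'$, with independent standard normal $\xi_j,\xi_j'$.
\end{theorem}
\pf By (\ref{close}) we may replace $\widehat S_T$ by $S$, whose mean is $\Delta(m)^2$. For fixed $N$, the central limit theorem for bounded stationary sequences with summable mixing coefficients \cite{Ib} shows that $\sqrt\tau(Z_N-P_Nz)$ is asymptotically normal with covariance $P_N\cK P_N$. Both assertions follow for $S_N$, with $P_Nz$ and $P_N\cK P_N$ in place of $z$ and $\cK$. These limit laws converge to the stated ones as $N\to\infty$.

For $N'>N$ we have $S_{N'}-S_N=\langle Z_{N'}-Z_N,Z'_{N'}-Z'_N\rangle$. Compute its variance and let $N'\to\infty$. With $R=I-P_N$, this gives
\[
{\rm Var}(S-S_N)=\tau^{-2}\|R\cK_\tau R\|_{\HS}^2+2\tau^{-1}\langle\cK_\tau Rz,Rz\rangle .
\]
Hence $\lim_N\limsup_\tau\tau{\rm Var}(S-S_N)=0$. When $z=0$, the same holds with $\tau^2$ in place of $\tau$. This justifies exchanging the two limits. \fin

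Theorem \ref{t2} gives a test with no threshold to tune. Cut $[0,T]$ into nine equal parts, compute the statistic on each of the five odd parts, and reject when all five values are positive. If $m$ is additive and $\cK\ne0$, the limit law is symmetric and continuous, so the asymptotic level is $1/32$. By (\ref{est}), the power is at least $0.95$ when $\Delta(m)\ge C/\sqrt T$ and $T$ is large.

\medskip
We turn to smooth alternatives. The next lower bound uses a regularity condition on the transitions.

\medskip
\noindent$(\mathcal S)$ For each $n$ there is $C_n$ such that, for $|u|\le1$ and every $\phi$ that is bounded together with all its derivatives, $\mathcal T_u\phi$ is smooth on $\cC$ and
$\sum_{|\alpha|\le n}|\partial^\alpha\mathcal T_u\phi|\le C_n\sum_{|\alpha|\le n}\mathcal T_u|\partial^\alpha\phi|$ there.

\medskip
\noindent Every Gaussian design satisfies $(\mathcal S)$. Indeed $\mathcal T_u\phi(\x)=E\phi(A_u\x+\zeta_u)$, with bounded matrices $A_u$ and Gaussian vectors $\zeta_u$ that do not depend on $\x$.

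\begin{theorem}\label{t3}
Under (F.1), (D.1) and (A.1) we have, for every $k\ge1$ and $T$ large,
\begin{equation}\label{up}
\rho_T(k)\le C\,r_T(k,\cC).
\end{equation}
This is attained by a test that depends on the law of $\X$ only through $r_T(k,\cC)$ and the constants in the hypotheses. Suppose in addition that $(\mathcal S)$ holds and $k\ge d$. Then, for every fixed power of two $\delta\le1/8$ and $T$ large,
\begin{equation}\label{low}
\rho_T(k)\ge c_\delta\,r_T\big(k,[\delta,1-\delta]^d\big).
\end{equation}
\end{theorem}

Since $G(Q\times Q')\le CN^{-d}$ and $G$ has mass one, we always have $\Lambda_N\le CN^{d/2}$. So the bound (\ref{up}) is never worse than the white noise rate $T^{-2k/(4k+d)}$.

\step{Proof of (\ref{up})} Put $\epsilon=2r_T(k,\cC)$, which tends to $0$. Let $N$ be the smallest resolution with $N^{-k}\le\epsilon$. Since $\Lambda_N$ is nondecreasing and $k\ge1$,
\[
\Lambda_N/T\le\epsilon^2\qquad\mbox{and}\qquad N\le2/\epsilon .
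\]
Use four intervals of length $\tau=T/7$, separated by gaps of the same length. On the first, let $\widehat a$ minimize $\int\one_{\cC}(\X_t)(Y_t-a(\X_t))^2dt$ over $a\in\Pi V_N$, with $\widehat a=0$ if the minimizer is not unique. On the second, compute $Z=\nu_N(r)$ for $r(\x,y)=y-\widehat a(\x)$. Obtain $Z'$ in the same way from the other two intervals. None of this uses $f$.

Let $a^*$ be the projection of $m$ on $\Pi V_N$ in $L^2(\cC,f)$, and put $h=m-a^*$ and $z=P_N(fh)$. We shall prove that
\begin{eqnarray}
&&c\Delta(m)-C\epsilon\le\|z\|\le C\Delta(m)+C\epsilon,\label{u1}\\
&&\big|\langle Z,Z'\rangle_+^{1/2}-\|z\|\big|\le C\epsilon\quad\mbox{with probability at least }0.97 .\label{u2}
\end{eqnarray}
Rejecting when $\langle Z,Z'\rangle$ exceeds a large multiple of $\epsilon^2$ then gives (\ref{up}).

\step{Proof of (\ref{u1})} By (F.1), $\Delta(m)\le\|h\|\le C\|m-\Pi P_Nm\|\le C\Delta(m)+C\epsilon$, and $\|z\|\le C\|h\|$. Also $\|h-P_Nh\|=\|m-P_Nm\|\le C\epsilon$. Therefore
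\[
\|z\|\ge\|P_N(fP_Nh)\|-C\epsilon\ge(\inf f)\|P_Nh\|-C\epsilon\ge c\|h\|-C\epsilon .
\]

\step{Proof of (\ref{u2})} Each $a\in\Pi V_N$ is a sum of univariate piecewise polynomials $a_l(x_l)$ with $\|a_l\|\le\|a\|$ and $\|a_l\|_\infty\le C\sqrt N\|a\|$.

We first check that $\|a^*\|_\infty\le C$. Let $f_l=\int f\,d\x_{-l}$, the integral being over $[0,1]^{d-1}$. By the normal equations, $a_l^*$ is the projection in $L^2(f_l)$, on the univariate piecewise polynomials, of
\[
\frac1{f_l}\int\Big(m-\sum_{j\ne l}a_j^*\Big)f\,d\x_{-l}.
\]
This function is bounded by $C$ because $\|a_j^*\|\le C$. The projection acts separately on each interval, with a weight bounded above and below and a fixed degree. It is therefore bounded in the supremum norm.

Let $F$ and $\widehat F$ be the operators on $\Pi V_N$ with quadratic forms $\int_{\cC}a^2f$ and $\tau^{-1}\int(\one_{\cC}a^2)(\X_t)dt$, the latter computed on the first interval. Then $F\ge cI$. If $\widehat F$ is invertible,
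\[
\widehat a-a^*=\widehat F^{-1}\xi,\qquad \xi=\Pi\nu_N(r^*),\quad r^*(\x,y)=y-a^*(\x).
\]
The vector $\xi$ is centred and lies in a space of dimension at most $CN$. Lemma \ref{l1} gives
\begin{equation}\label{xi}
\|E\,\xi\otimes\xi\|_{\HS}\le C\epsilon^2,\qquad E\|\xi\|^2\le CN^{1/2}\epsilon^2 .
\end{equation}
To bound $\widehat F-F$, apply Lemma \ref{l1} with $r=1$ and polynomials of degree less than $2k$. Let $a,a'\in\Pi V_N$ have norm one. For $j\ne l$, the product $a_ja'_l$ has norm at most $1$ and lies in a fixed space of dimension at most $CN^2$. For $j=l$, it has norm at most $C\sqrt N$ and lies in a fixed space of dimension at most $CN$. Hence
\[
E\|\widehat F-F\|_{\rm op}^2\le C(N+N^{3/2})\epsilon^2\le C\epsilon^{1/2}\longrightarrow0 .
\]
Put $e=\widehat a-a^*-F^{-1}\xi$. For $T$ large, Markov's inequality gives an event $\Omega$ of probability at least $0.99$, determined by the first interval, on which $\widehat F\ge cI$ and
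\[
\|e\|\le CN^{3/4}\epsilon\cdot N^{1/4}\epsilon\le C\epsilon,\qquad
\|\widehat a\|_\infty\le C+C\sqrt N\,N^{1/4}\epsilon\le C .
\]
Let $\zeta=Z-P_N(f(m-\widehat a))$, which is centred given the first interval. On $\Omega$ we have $Z=z+W$, where
\[
W=-P_N(fF^{-1}\xi)-\one_\Omega P_N(fe)+\one_\Omega\zeta .
\]
Each of the three terms has a second moment operator of Hilbert--Schmidt norm at most $C\epsilon^2$. For the first this is (\ref{xi}). For the second it follows from the bound on $\|e\|$. For the third it is Lemma \ref{l1}, applied conditionally. The operator $E\,W\otimes W$ is at most three times the sum of these operators, so it obeys the same bound. The same holds independently for $Z'$, and Lemma \ref{l2} gives (\ref{u2}).

\step{Proof of (\ref{low})} Constants may now depend on $\delta$. Write $\Lambda_N^\circ=\Lambda_N([\delta,1-\delta]^d)$. Let $N\ge1/\delta$ be the smallest resolution with $\Lambda_N^\circ/T\ge N^{-2k}$. For $T$ large we have $N>1/\delta$, and comparison with $N/2$ gives
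\[
r_T\big(k,[\delta,1-\delta]^d\big)\le CN^{-k}.
\]
By subadditivity, some dyadic cube $\cD\subset[\delta,1-\delta]^d$ of side $\delta$ has $\Lambda_N(\cD)\ge c\Lambda_N^\circ$. Let $s_1$ be a smooth function with values in $[0,1]$, equal to $1$ on a fixed neighbourhood of $\cD$ and vanishing outside the concentric cube of side $2\delta$. With $\x_j$ the centre of the cell $Q_j\subset\cD$, we apply Lemma \ref{l3} to
\[
s=s_1^k,\qquad\varphi_j(\x)=N^{d/2}\exp\Big(\sqrt{1+d}-\sqrt{1+N^2|\x-\x_j|^2}\Big).
\]
In particular $D\ge c\Lambda_N^\circ\ge c$.

These functions satisfy $|\partial^\alpha\varphi_j|\le CN^{|\alpha|}\varphi_j$ for $|\alpha|\le k$. By $(\mathcal S)$, the $\cG\varphi_j$ satisfy the same inequalities on $\cC$. Considering separately $s_1\ge1/N$ and $s_1<1/N$, we also get
\[
|\partial^\alpha s|\le Cs_1^{k-|\alpha|}\le CN^{|\alpha|}(s+N^{-k}).
\]
Moreover $\sum_j(\cG\varphi_j)^2\le(\cG\sum_j\varphi_j)^2\le CN^d$. Leibniz's rule now yields
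\begin{equation}\label{sob}
\sum_j\|s\,\cG\varphi_j\|_k^2\le CN^{2k}\big(D^2+N^{d-2k}\big)\le CN^{2k}D^2 .
\end{equation}

Next, $(1-s)\varphi_l\le CN^{d/2}e^{-cN}$ on $\R^d$, so
\[
\Gamma_{jl}=\langle fs\,\cG\varphi_j,\varphi_l\rangle+\mathcal O(N^de^{-cN}).
\]
For $v\in L^2(\cC)$, the Cauchy--Schwarz inequality gives $\sum_l\langle v,\varphi_l\rangle^2\le\sum_l\int\varphi_l\int v^2\varphi_l\le C\|v\|^2$. Hence
\begin{equation}\label{gam}
\|\Gamma\|_{\HS}\le C(D+1)\le CD .
\end{equation}

Take $\sigma^2=c_2N^{-2k}/D^2$, with $c_2$ small. Since $N^{-2k}\le\Lambda_N^\circ/T\le CD/T$, we have $\sigma^2TD\le Cc_2$. Since $k\ge d$, we also have $\sigma^2N^{2d}\le Cc_2$, and thus $\sigma^4TN^{2d}\le Cc_2^2$. Together with (\ref{sob}) and (\ref{gam}), this verifies (\ref{cond}). We conclude that $\rho_T(k)\ge c\sigma D\ge cN^{-k}$. \fin

The following formula needs no assumption on the local behaviour of the covariance.

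\begin{corollary}\label{c1}
Let $\X$ be a centred Gaussian process satisfying (F.1), (D.1) and (A.1). Assume that it is time-reversible, that is, $E\X_0\X_u^\top$ is symmetric for all $u$. Let ${\bf V}(u)$ be the covariance matrix of $\X_u-\X_0$. Then
\begin{equation}\label{det}
\Lambda_N^2\asymp\int_0^1\!\!\int_0^1\frac{du\,dv}{\sqrt{\det\big(N^{-2}I+{\bf V}(u)+{\bf V}(v)\big)}},
\end{equation}
and $\rho_T(k)^2\asymp\inf_N\{N^{-2k}+\Lambda_N/T\}$ for every $k\ge d$.
\end{corollary}
\pf By Theorem \ref{t3}, it suffices to prove the upper bound in (\ref{det}) for $\cC$ and the lower bound for $\cD=[1/8,7/8]^d$. Put $M=(\X_0+\X_u)/2$ and $W=\X_u-\X_0$. Define $M',W'$ in the same way from $\X'$, with lag $v$. By reversibility these four vectors are independent.

The covariance of $M$ is continuous in $u$ and nonsingular, and ${\bf V}(u)$ is nonsingular for $u\ne0$. Otherwise some nondegenerate linear form of $\X$ would be periodic, contradicting (A.1). In particular the integrand in (\ref{det}) is bounded below, and it is bounded above when $\max(u,v)\ge1/2$. So the weights $(1-|u|)(1-|v|)$ that arise from (\ref{G}) do not affect the order of the integral. Diagonalizing ${\bf V}(u)+{\bf V}(v)$, we see that for each fixed $a>0$ the integrand is of the order of $N^dP(|W-W'|\le a/N)$.

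If $\X_0,\X_0'$ share a cell and so do $\X_u,\X'_v$, then $|M-M'|$ and $|W-W'|$ are at most $C/N$. The first of these events has probability at most $CN^{-d}$. This proves the upper bound.

Conversely, by the inequality $2xy\le x^2+y^2$, the sum defining $\Lambda_N(\cD)^2$ grows by at most a constant factor if cells within distance $C/N$ are matched instead of equal cells. For $N$ large, this relaxed coincidence occurs in $\cD$ as soon as
\[
M\in[3/8,5/8]^d,\quad|M-M'|\le1/N,\quad|W-W'|\le\sqrt d/N,\quad W\in[-1/8,1/8]^d .
\]
The first two conditions have probability at least $cN^{-d}$. \v Sid\'ak's inequality \cite{Si} states that $P(|\eta_i|\le a_i\mbox{ for all }i)\ge\prod_iP(|\eta_i|\le a_i)$ for any centred Gaussian vector $\eta$. Apply it to the coordinates of $W$ together with those of $W-W'$ in an eigenbasis. The last two conditions then have probability at least $cN^{-d}$ times the integrand, which proves the lower bound. \fin

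For instance, if the coordinates are independent with $E(X_{u,l}-X_{0,l})^2\asymp u^{2H_l}$ on $(0,1]$, then Theorem \ref{t1} gives the parametric rate exactly when $H_1+\dots+H_d<2$.

\medskip
Our last theorem covers all degrees of smoothness, under a scaling condition with index $H>0$.

\medskip
\noindent$(\mathcal R)$ For $0<u\le1$, $(\X_0,\X_u)$ has on $\cC^2$ a density with $f_u(\x,\y)\le C(u^H+|\x-\y|)^{-d}$, and $f_u(\x,\y)\ge cu^{-dH}$ when $|\x-\y|\le u^H$.

\begin{theorem}\label{t4}
Assume (F.1), (D.1), (A.1) and $(\mathcal R)$. If $dH=2$, assume also $(\mathcal S)$. Then, for every $k\ge1$,
\[
\rho_T(k)\asymp\left\{\begin{array}{ll}
T^{-1/2}&\mbox{if }dH<2,\\[1mm]
T^{-1/2}(\log T)^{1/4}&\mbox{if }dH=2,\\[1mm]
T^{-2k/(4k+d-2/H)}&\mbox{if }dH>2 .
\end{array}\right.
\]
These rates are attained without knowing $f$.
\end{theorem}
\pf We first establish the following two statements. On both $\cC$ and $[1/8,7/8]^d$,
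\begin{equation}\label{r1}
\Lambda_N^2\asymp1,\quad\log N,\quad N^{d-2/H}\qquad\mbox{in the three cases respectively.}
\end{equation}
For all $N\ge8$ and $T\ge1$,
\begin{equation}\label{r2}
\rho_T(k)^2\ge c\min\big\{N^{-2k},\,N^{d/2-1/H}/T\big\}.
\end{equation}

\step{Proof of (\ref{r1})} By $(\mathcal R)$, $g(\x,\y)\le C\int_0^1(u^H+|\x-\y|)^{-d}du$. If $dH\le1$, the singularity is at most logarithmic and $g\in L^2$. Otherwise $g\le C|\x-\y|^{-a}$, with $a=d-1/H\in(0,d)$. The reverse inequality holds near the diagonal, as one sees by integrating over $|\x-\y|^{1/H}\le u\le2|\x-\y|^{1/H}$. Averaging over cells gives
\[
\Lambda_N^2\asymp\int_{|{\bf w}|\le1}(N^{-1}+|{\bf w}|)^{-2a}d{\bf w},
\]
which is (\ref{r1}).

\step{Proof of (\ref{r2})} Here we use one sign for each block and each cell. Let $Q_j$ be the cells of $[1/4,1/2]^d$. Let $\varphi_j$, with values in $[0,1]$ and support in $Q_j$, be rescaled copies of a fixed nonzero smooth function. Put $\ell=N^{-1/H}$.

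By $(\mathcal R)$ there is $c_0>0$ such that $P(|\X_u-\X_0|\le1/N\mid\X_0=\x)\ge2c_0$ for $0<u\le\ell$ and $\x\in[1/4,1/2]^d$. Let $A_t$ be the event that, during $[t,t+\ell]$, the path spends a time at least $c_0\ell$ within distance $1/N$ of $\X_t$. Then $\pi(\x):=P(A_0\mid\X_0=\x)\ge c_0$ on this cube. Let the marks provide independent signs $R_{ij}$ with means $\sigma\theta_j$, and set
\[
Y_t=\frac{c_0\one_{A_t}}{\pi(\X_t)}\sum_jR_{ij}\varphi_j(\X_t),\qquad t\in I_i ,
\]
with $Y_t=0$ when $\X_t$ is outside the cube. The regression function is $m_\theta=pc_0\sigma\sum_j\theta_j\varphi_j$. Hence $\Delta(m_\theta)\ge c\sigma$ by (a), and $\|m_\theta\|_k\le C\sigma N^k$.

The sign $R_{ij}$ can affect the data only if $t_i\in[-1,T]$ and, during $[t_i,t_i+2]$, the path spends a time at least $c_0\ell$ within distance $1/N$ of $Q_j$. Reveal all these signs, and let $n_j$ be their number for the cell $Q_j$. The intervals $[t_i,t_i+2]$ are at distance at least $1$ from each other. Markov's inequality for the product of two occupation times, together with (D.1), gives
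\[
E\,n_j(n_j-1)\le CT^2N^{-2d}\ell^{-2}.
\]
Relative to the case $\sigma=0$, the conditional divergence satisfies
\[
1+\chi^2=\prod_j\frac{(1+\sigma^2)^{n_j}+(1-\sigma^2)^{n_j}}2\le e^U,\qquad U=\sigma^4\sum_j\binom{n_j}2,
\]
because $\binom n{2q}\le\binom n2^q/q!$. Thus $EU\le C\sigma^4T^2N^{2/H-d}$. Taking for $\sigma^2$ a small multiple of the minimum in (\ref{r2}), we conclude by (c).

\medskip
The upper bounds of the theorem now follow from (\ref{up}) and (\ref{r1}). For the lower bounds, use (\ref{r2}) with $N=8$ if $dH<2$, and with $N\asymp T^{2/(4k+d-2/H)}$ if $dH>2$. If $dH=2$, put $k'=\max(k,d)$. Since $\cP_{k'}\subset\cP_k$, the bounds (\ref{low}) and (\ref{r1}) give $\rho_T(k)^2\ge\rho_T(k')^2\ge c\sqrt{\log T}/T$. \fin

\begin{corollary}\label{c2}
Let $\X$ be the stationary solution of $d\X_t=-\nabla\Phi(\X_t)dt+\sqrt2\,d{\bf W}_t$. Here ${\bf W}$ is a Brownian motion, and $\Phi$ is smooth and uniformly convex, with bounded derivatives of every order at least $2$.

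If $d\le3$, then $\rho_T(k)\asymp T^{-1/2}$ for all $k\ge0$. If $d\ge4$, then $\rho_T(0)$ is bounded away from zero, and for $k\ge1$,
\[
\rho_T(k)\asymp T^{-1/2}(\log T)^{1/4}\quad(d=4),\qquad
\rho_T(k)\asymp T^{-2k/(4k+d-4)}\quad(d\ge5).
\]
\end{corollary}
\pf The process is reversible and exponentially $\beta$-mixing, and $f$ is proportional to $e^{-\Phi}$. For $u\le1$, its transition density lies between constant multiples of two Gaussian densities, with variances of order $u$, centred at the deterministic flow \cite{DeM}. This gives $(\mathcal R)$ with $H=1/2$, and (D.1) follows by the Chapman--Kolmogorov equation.

Since the noise is additive, the derivatives of the solution with respect to its starting point are bounded by deterministic constants for $0\le u\le1$. With reversibility, this gives $(\mathcal S)$.

On bounded time intervals the law of $(\X_t-\X_0)/\sqrt2$ is absolutely continuous with respect to Wiener measure. Brownian motion has no double points when $d\ge4$ \cite{DEK}, so neither has $\X$. The result follows from (\ref{r1}) and Theorems \ref{t1} and \ref{t4}. \fin

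\end{document}
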